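\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{paralist}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Buffer Size for Routing Adversarial Traffic\\ on Unions of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study packet forwarding over links of capacity $c$, against an adversary that may inject, in any $t$ consecutive rounds, at most $\rho t+\sigma$ packets whose routes contain a given link, where $\rho\le c$. Miller and Patt-Shamir showed that if all packets travel to the root of a tree, then a centralized algorithm needs buffers of size only $\sigma+2c$. We extend their theorem to arbitrary networks with $d$ destinations, provided that the routes to each destination form a tree. A centralized online algorithm then needs buffers of size at most $d(2\sigma+3\lceil\rho\rceil)$, whatever the size and the degrees of the network, and it needs only $\sigma+2c$ when $d=1$.

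We also determine the optimal size. For $\rho\ge1/2$, $\sigma\ge1$ and any fixed bound $q\ge2$ on the out-degree, the worst case over such networks is
\[
\Theta\Bigl(\rho d+\sigma\cdot\min\Bigl\{d,\frac{c}{c-\rho}\Bigr\}\Bigr).
\]
The upper bound is attained by deterministic centralized online algorithms. The lower bound holds on acyclic networks, even for offline algorithms.
\end{abstract}

\section{Introduction}

We ask how much memory a router needs in order never to drop a packet, when traffic is chosen by an adversary that does not overload any link. As in adversarial queuing theory~\cite{aqt,aqt2}, each packet comes with a prescribed route. Each link can carry $c$ packets per round, and the demand on it is limited by a rate $\rho\le c$ and a burstiness $\sigma$ in the sense of Cruz~\cite{Cruz}.

Miller and Patt-Shamir~\cite{MP} answered this question for a tree in which every packet goes to the root. Their centralized Forward-If-Empty algorithm uses buffers of size $\sigma+2\rho$ (for integer $\rho$), which is optimal and does not depend on the size of the tree. They left open the extension to other topologies and to several destinations. Miller, Patt-Shamir and Rosenbaum~\cite{MPR} allowed $d$ destinations inside one directed tree. For $c=1$ they obtained the bound $1+d+\sigma$, and on a line with $\rho\le1/k$ they obtained $O(kd^{1/k}+\sigma)$. They in turn left general topologies open, and singled out the case of a \emph{union of trees}.

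That case is the subject of this paper. The network is arbitrary, and the routes leading to each destination form a tree. This is the situation whenever the next hop is read from a table indexed by destination. The trees may share links in any way, and their union may contain cycles. Some assumption on the routes is needed for a bound independent of the network size, even in acyclic networks with one destination~\cite{PR17}. We cannot simply run the algorithm of~\cite{MP} on each tree, because it advances whole paths of packets at once, and paths in different trees compete for the same links.

Our first results are two algorithms. \emph{Forward-By-Token} keeps every load at most $d(2\sigma+3\lceil\rho\rceil)$ on every union of $d$ trees, at every rate up to and including $c$. On a single tree its loads are at most $\sigma+2c$, so the main theorem of~\cite{MP} is the case $d=1$. \emph{Forward-By-Frame} applies when $\rho<c$, and uses the spare capacity to avoid paying for a burst once per destination. In both algorithms each link follows a plan computed from the injections that will use it, whether or not the planned packets have arrived. A missed transmission leaves a packet behind, and that packet covers later shortages for the same destination.

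We then prove matching lower bounds. Suppose that $\rho\ge1/2$ and $\sigma\ge1$, and that out-degrees are bounded by a constant $q\ge2$. In-degrees are arbitrary, as in~\cite{MP}. Theorem~\ref{thm:main} shows that the buffer size needed in the worst case over unions of $d$ trees is
\begin{equation}\label{eq:main}
\Theta(\rho d+\sigma\lambda),\qquad\text{where }\lambda=\min\Bigl\{d,\frac{c}{c-\rho}\Bigr\},
\end{equation}
with $\lambda=d$ if $\rho=c$. Thus the answer is $\Theta(\rho d+\sigma)$ when the utilization $\rho/c$ is bounded away from $1$, and it rises to $\Theta(d(\rho+\sigma))$ at full utilization. In particular, neither bound of~\cite{MPR} extends to unions of trees. At full rate, $d$ and $\sigma$ multiply rather than add, and no amount of extra bandwidth makes the dependence on $d$ sublinear. These are worst-case statements: on a single directed tree or line, the bounds of~\cite{MPR} can be smaller than ours.

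\subsection{More related work}

For single-destination trees, the effect of locality is well understood. Dobrev, Lafond, Narayanan and Opatrny~\cite{DLNO} and Patt-Shamir and Rosenbaum~\cite{PR17} showed that local algorithms need $\Theta(\rho\log n+\sigma)$ space on $n$ nodes, and~\cite{PR19} gives the tradeoff between locality and space. Rosenbaum~\cite{Ros} studied a more permissive, locally bursty adversary on the same networks. A lower bound of $\Omega(d)$ for lines with $c=1$ and $\rho>1/2$ appears in~\cite{PR17}. The lower bound for smaller rates in~\cite{MPR} uses routes of geometrically growing lengths, and so do ours.

Our algorithms use several known tools. Virtual queues, which a packet joins on all links of its route at the moment of injection, were used by Sinha and Modiano~\cite{SM} to obtain throughput-optimal policies for stochastic traffic. Following a fluid schedule with the help of small stocks of work is a standard method for queuing networks and job shops~\cite{BG,BS,Mag}. Grouping traffic into frames is the basis of Golestani's stop-and-go discipline~\cite{Gol}. Lemma~\ref{lem:round} is a known rounding fact from chairman assignment and proportionate fair scheduling~\cite{Tij,BCPV}, and we include its short proof.

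\paragraph{Organization of the paper.} Section~\ref{sec:model} gives the definitions. Sections~\ref{sec:token} and~\ref{sec:frame} present the two algorithms. Section~\ref{sec:lower} proves the lower bounds and derives~\eqref{eq:main}.

\section{Model}\label{sec:model}

\paragraph{The system.} The network is a finite directed graph $G$ whose links all have the same integer capacity $c\ge1$. Each node has one buffer. The out-degree of node $v$ is denoted by $q_v$.

\paragraph{Input.} Packets are injected in rounds $1,2,\ldots$. Each has a route, which is a simple path from the node of injection to a different node, its destination.

\begin{definition}
An injection pattern is a \emph{$(\rho,\sigma)$-pattern} if, for every link $e$ and every $t$ consecutive rounds, at most $\rho t+\sigma$ of the packets injected in these rounds have $e$ on their route.
\end{definition}

We always assume that $0<\rho\le c$ and $\sigma\ge0$.

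\paragraph{Executions.} The network is initially empty. In each round, the new packets are first placed at their sources. Then at most $c$ packets are forwarded over each link, simultaneously, each making one hop along its route. A packet is removed when it reaches its destination. The \emph{load} of a node in round $t$ is the number of packets it holds after the injections and before the forwarding. \emph{Time $t$} means the end of round $t$. As in~\cite{MP}, the goal is to minimize the maximum load, and there are no deadlines.

\paragraph{Algorithms.} Our algorithms are deterministic, centralized and online: they know the network, $\rho$, $\sigma$ and the injections made so far. A lower bound that holds for every execution on a fixed pattern applies also to randomized and offline algorithms.

\paragraph{Target problem: routing on a union of trees.} There are at most $d$ destinations. For each destination $j$ we are given a tree $T_j\subseteq G$ directed toward $j$, not necessarily spanning. A packet with destination $j$, called a \emph{$j$-packet}, follows $T_j$. We discard links that lie in no tree, and call the result a \emph{union of $d$ trees}. Let $d_e$ be the number of trees containing link $e$, and let $d_v$ be the number of trees containing $v$ as a non-root node. Then $d_v$ is the sum of $d_f$ over the links $f$ leaving $v$, so $q_v\le d_v\le d$.

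Among the $j$-packets injected in rounds $1,\ldots,t$, we let $A_{v,j}(t)$ count those injected at $v$, and $N_{e,j}(t)$ count those whose route contains $e$.

\section{The Forward-By-Token Algorithm}\label{sec:token}

In this section we prove a bound that holds on every union of trees at every rate $\rho\le c$.

\subsection{Algorithm}

Both of our algorithms have the following form.

\begin{definition}
Each link has $c$ \emph{slots} in each round. A \emph{plan} gives some of the slots of each link $e$ to destinations $j$ with $e\in T_j$. We write $X_{e,j}(t)$ for the number of slots of $e$ given to $j$ in rounds $1,\ldots,t$, and we require that $X_{e,j}(t)\le N_{e,j}(t)$. To \emph{execute} the plan, the tail of $e$ forwards one $j$-packet for each slot given to $j$ in the current round, or all of its $j$-packets if it has too few. Unused slots are lost.
\end{definition}

Forward-By-Token makes its plan as follows. All packets are ordered by injection round, with ties broken once and for all. Each link keeps a queue of \emph{tokens}, which are bookkeeping records and occupy no buffer space. When a packet is injected, a token for it is added to the queue of every link on its route. Then each link \emph{serves} the first $c$ tokens in its queue, or all of them if there are fewer. Serving the token of a $j$-packet removes that token and gives one slot of the current round to $j$. Any $j$-packet may use the slot.

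\subsection{Analysis}

We first bound the loads under an arbitrary plan in terms of two quantities. One measures how far a link is behind the injections. The other measures how far it is ahead of the links that feed it.

\begin{definition}
The \emph{backlog} of link $f$ in round $t$ is $\sum_j\bigl(N_{f,j}(t)-X_{f,j}(t-1)\bigr)$. For a non-root node $v$ of $T_j$, let $f$ be the link of $T_j$ leaving $v$, and let
\[
I_{v,j}(t)=A_{v,j}(t)+\sum_{e\in T_j\text{ entering }v}X_{e,j}(t-1),\qquad I_{v,j}(0)=0.
\]
The \emph{deficit} of $j$ at $v$ in round $t$ is $X_{f,j}(t)-I_{v,j}(t)$.
\end{definition}

\begin{lemma}\label{lem:plan}
Suppose that in some plan all backlogs of links leaving $v$ are at most $Q$, and all deficits at $v$ are at most $K$, where $K\ge0$. When the plan is executed, the load of $v$ never exceeds $q_vQ+d_vK$.
\end{lemma}
\begin{proof}
Fix a round $t$ and a tree $T_j$ with a link $f$ leaving $v$. Let $s<t$ be the last round in which $v$ had too few $j$-packets for its slots, and let $s=0$ if there is no such round. Node $v$ forwarded all of its $j$-packets in round $s$. The $j$-packets it has acquired since then were injected in rounds $s+1,\ldots,t$ or forwarded to it in rounds $s,\ldots,t-1$. No link forwards more than planned, so there are at most $I_{v,j}(t)-I_{v,j}(s)$ of them. In rounds $s+1,\ldots,t-1$, node $v$ forwarded exactly $X_{f,j}(t-1)-X_{f,j}(s)$ of them. Hence in round $t$ the number of $j$-packets at $v$ is at most
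\[
\bigl(I_{v,j}(t)-X_{f,j}(t-1)\bigr)+\bigl(X_{f,j}(s)-I_{v,j}(s)\bigr).
\]
The second term is at most $K$. Every route of a $j$-packet that starts at or enters $v$ continues over $f$, and $X_{e,j}\le N_{e,j}$ for all $e$, so $I_{v,j}(t)\le N_{f,j}(t)$. Summing over $j$ proves the lemma.
\end{proof}

The lemma involves only the plan on the links incident to $v$. This is why neither the lengths of the routes nor the presence of cycles affects our bounds.

\begin{lemma}\label{lem:token}
Under a $(c,\sigma)$-pattern, all backlogs of Forward-By-Token are at most $\sigma+c$, and a token created in round $t$ is served by round $t+\lceil\sigma/c\rceil$.
\end{lemma}
\begin{proof}
The backlog in round $t$ is the length of the token queue after the injections. Let $s\le t$ be the last round at whose start this queue was empty. In each of the rounds $s,\ldots,t-1$ exactly $c$ tokens were served, so the length is at most $c(t-s+1)+\sigma-c(t-s)=\sigma+c$. Later tokens do not overtake earlier ones, so all of these tokens are served within $1+\lceil\sigma/c\rceil$ rounds, counting round $t$.
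\end{proof}

\begin{theorem}\label{thm:token}
Run Forward-By-Token on a union of $d$ trees with link capacity $c$, under a $(c,\sigma)$-pattern. The load of each node $v$ is always at most
\[
q_v(\sigma+c)+d_v\,c\,\bigl(1+\lceil\sigma/c\rceil\bigr).
\]
If $d=1$, it is always at most $\sigma+2c$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:plan} and~\ref{lem:token}, it remains to bound the deficits. Fix $v$, $j$, the link $f$ of $T_j$ leaving $v$, and a round $t$. Consider the $X_{f,j}(t)$ $j$-packets whose token at $f$ has been served by round $t$. Such a packet is counted in $I_{v,j}(t)$ if it was injected at $v$, or if its token at the preceding link of its route was served by round $t-1$. Call the remaining ones \emph{late}. The deficit is at most the number of late packets.

Applying Lemma~\ref{lem:token} to the preceding link shows that a late packet was injected in round $t-\lceil\sigma/c\rceil$ or later. Its token at $f$ was therefore served in one of the rounds $t-\lceil\sigma/c\rceil,\ldots,t$. Since $f$ serves at most $c$ tokens per round, there are at most $c(1+\lceil\sigma/c\rceil)$ late packets, however many links enter $v$. This gives the first bound.

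Now let $d=1$, and let $e$ be a link entering $v$. Every route containing $e$ contains $f$. We claim that every packet with a token waiting at $e$ also has a token waiting at $f$. Injections preserve this property. Service preserves it too, because a packet that waits in both queues and is among the first $c$ at $f$ is also among the first $c$ at $e$. It follows that the token of a late packet at $f$ is served in round $t$ itself. The deficit is thus at most $c$, and the load is at most $(\sigma+c)+c$.
\end{proof}

We may run the algorithm with the capacity reduced to $\lceil\rho\rceil$. Since $q_v\le d_v\le d$ and $c\lceil\sigma/c\rceil\le\sigma+c$, we obtain the following.

\begin{corollary}\label{cor:token}
On every union of $d$ trees, buffers of size $d(2\sigma+3\lceil\rho\rceil)$ suffice for all $(\rho,\sigma)$-patterns with $\rho\le c$.
\end{corollary}

\section{The Forward-By-Frame Algorithm}\label{sec:frame}

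In this section $\rho<c$. We construct a plan whose deficits do not depend on $\sigma$, at the price of larger backlogs.

\subsection{Algorithm}

Let $W=\max\{1,\lceil\sigma/(c-\rho)\rceil\}$ and $C=cW$. \emph{Frame} $b\ge1$ consists of rounds $(b-1)W+1,\ldots,bW$, so each link has $C$ slots per frame. A packet injected in frame $b$ is \emph{due} in frame $b+2$. Let $n_{e,j}(b)$ be the number of $j$-packets due in frame $b$ whose route contains $e$; it is $0$ for $b\le2$. By the choice of $W$,
\begin{equation}\label{eq:frame}
\sum_j n_{e,j}(b)\le\rho W+\sigma\le C.
\end{equation}
Ideally, each link would serve each destination at a constant speed throughout the frame. This is described by the \emph{fluid schedule}
\[
F_{e,j}\bigl((b-1)W+r\bigr)=\sum_{b'<b}n_{e,j}(b')+\frac rW\,n_{e,j}(b),\qquad 0\le r\le W.
\]
By~\eqref{eq:frame}, $\sum_jF_{e,j}$ grows by at most $c$ per round. On a single link, the fluid schedule can be rounded with small error.

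\begin{lemma}[cf.\ \cite{Tij,BCPV}]\label{lem:round}
Let $n_j$ be non-negative integers with $\sum_jn_j\le C$. There are disjoint sets of slots $J_j\subseteq\{1,\ldots,C\}$ with $|J_j|=n_j$ such that $|J_j\cap\{1,\ldots,s\}|$ differs from $sn_j/C$ by less than $1$, for all $j$ and $0\le s\le C$.
\end{lemma}
\begin{proof}
For $1\le i\le n_j$, associate item $(j,i)$ with the open interval $((i-1)/n_j,\,i/n_j)$. Associate slot $s$ with $((s-1)/C,\,s/C)$. Join item $(j,i)$ to a slot if their intervals intersect, and give this edge weight $n_j$ times the length of the intersection. The total weight is $1$ at each item and $\sum_jn_j/C\le1$ at each slot. Hence Hall's condition holds, and some matching covers all items. Let $J_j$ be the set of slots matched to items of $j$. Item $(j,i)$ gets one of the first $s$ slots if $i\le sn_j/C$, and does not if $i-1\ge sn_j/C$. So the count lies between $\lfloor sn_j/C\rfloor$ and $\lceil sn_j/C\rceil$.
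\end{proof}

Rounding each link separately is not enough, because the errors of all links entering a node add up in its deficit. We therefore let a link stay \emph{ahead} of the fluid schedule whenever it has room to do so. Only a few of the links entering a node can lack this room.

\begin{definition}
Let $e=(u,v)$. A destination $j$ with $e\in T_j$ is a \emph{transit} destination of $e$ if $j\ne v$. Let $m_e(b)$ be the sum of $n_{e,j}(b)$ over the transit destinations. Link $e$ is \emph{light} in frame $b$ if $m_e(b-1)+m_e(b)\le C$, and \emph{heavy} otherwise. For a transit destination $j$, let $a_{e,j}(b)=1$ if $e$ is light in frame $b$ and $n_{e,j}(b)\ge1$, and let $a_{e,j}(b)=0$ otherwise.
\end{definition}

Forward-By-Frame gives out the slots of $e=(u,v)$ in frame $b$, numbered in time order, as follows.
\begin{compactenum}
\item Give $n_{e,j}(b)$ slots to each transit destination $j$, using Lemma~\ref{lem:round}.
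\item From each $j$ with $a_{e,j}(b)=1$, take back the last of these slots.
\item To each $j$ with $a_{e,j}(b+1)=1$, give one arbitrary free slot.
\item If $v$ is a destination and $e\in T_v$, go through the rounds $t$ of the frame in order, and give $v$ as many free slots of round $t$ as possible subject to $X_{e,v}(t)\le F_{e,v}(t)$.
\end{compactenum}
Step 3 is possible: it gives out slots only if $e$ is light in frame $b+1$, and then it needs at most $m_e(b+1)\le C-m_e(b)$ of them. The algorithm is online, since it uses only the injections of frames up to $b-1$.

\subsection{Analysis}

\begin{lemma}\label{lem:track}
The steps above define a plan. For every link $e$ and every round $t$ of frame $b$:
\begin{compactenum}[(a)]
\item $X_{e,j}(t)\le F_{e,j}(t)+3$ for all $j$.
\item If $j$ is a transit destination, then $X_{e,j}(t)\ge F_{e,j}(t)-1$. If also $e$ is light in frame $b$, then $X_{e,j}(t)\ge F_{e,j}(t)$.
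\item $\sum_j\bigl(F_{e,j}(t)-X_{e,j}(t)\bigr)\le d_e$.
\end{compactenum}
\end{lemma}
\begin{proof}
Let $j$ be a transit destination, and drop the subscripts $e,j$. In frame $b$ it receives $n(b)-a(b)+a(b+1)$ slots. Since $a(1)=0$, it follows that
\[
X(bW)=F(bW)+a(b+1)\qquad\text{for all }b\ge0.
\]
Write $t=(b-1)W+r$ and $y=rn(b)/W$. Let $R$ be the number of slots that step 1 gives to $j$ in the first $r$ rounds of the frame, so that $|R-y|<1$. Let $z\in\{0,1\}$ be the number that step 3 gives to $j$ in these rounds. Then
\[
X(t)-F(t)=\begin{cases}R+z-y&\text{if }a(b)=0,\\ \min\{R+1,\,n(b)\}+z-y&\text{if }a(b)=1.\end{cases}
\]
The first expression lies in $(-1,2)$. The second lies in $[0,3)$, because $y\le n(b)$. If $e$ is light and $a(b)=0$, then $n(b)=0$ and the first expression equals $z\ge0$. This proves (b), and (a) for transit destinations. For the head $v$ of $e$, step 4 ensures (a).

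For every $j$, we have $X_{e,j}(t)\le X_{e,j}(bW)\le F_{e,j}((b+1)W)=N_{e,j}((b-1)W)\le N_{e,j}(t)$. So the steps define a plan.

If all destinations of $e$ are transit destinations, (c) follows from (b). Otherwise, let $s\in\{0,\ldots,t\}$ be the last time with $X_{e,v}(s)>F_{e,v}(s)-1$. At time $s$, the sum in (c) is at most $d_e$ by (b). In each of the rounds $s+1,\ldots,t$, the constraint of step 4 would have allowed one more slot, so all $c$ slots were given out. As $\sum_jF_{e,j}$ grows by at most $c$ per round, the sum has not increased since time $s$.
\end{proof}

\begin{lemma}\label{lem:heavy}
In each frame, at most $2q_v$ of the links entering $v$ are heavy.
\end{lemma}
\begin{proof}
If $e$ enters $v$, then the route of each packet counted in $m_e(b)$ continues over a link leaving $v$. By~\eqref{eq:frame}, the sum of $m_e(b-1)+m_e(b)$ over the links entering $v$ is at most $2q_vC$. Each heavy link contributes more than $C$.
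\end{proof}

\begin{theorem}\label{thm:frame}
Run Forward-By-Frame on a union of $d$ trees with link capacity $c$, under a $(\rho,\sigma)$-pattern with $\rho<c$. The load of each node $v$ is always at most
\[
3q_v\Bigl(c+\frac{c\,\sigma}{c-\rho}\Bigr)+d_v\,(c+2q_v+4).
\]
\end{theorem}
\begin{proof}
Let $f$ be a link leaving $v$, and let $t$ be a round of frame $b$. We use Lemma~\ref{lem:track} at times $t$ and $t-1$; its inequalities hold trivially at time $0$.

We have $N_{f,j}(t)\le N_{f,j}(bW)=F_{f,j}((b+2)W)$, and $(b+2)W-(t-1)\le3W$. By Lemma~\ref{lem:track}(c), the backlog of $f$ is at most
\[
\sum_j\bigl(F_{f,j}((b+2)W)-F_{f,j}(t-1)\bigr)+d_f\le3C+d_f.
\]

Next fix $j$ with $f\in T_j$, and let $e$ range over the links of $T_j$ entering $v$. Since $j\ne v$, it is a transit destination of each of them. In every frame $b'$, the number $n_{f,j}(b')$ equals $\sum_en_{e,j}(b')$ plus the number of $j$-packets injected at $v$ in frame $b'-2$. Together with Lemmas~\ref{lem:track}(b) and~\ref{lem:heavy}, this gives
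\[
F_{f,j}(t-1)\le A_{v,j}(t)+\sum_eF_{e,j}(t-1)\le I_{v,j}(t)+2q_v.
\]
By Lemma~\ref{lem:track}(a), $X_{f,j}(t)\le F_{f,j}(t-1)+c+3$. So every deficit at $v$ is at most $K=c+2q_v+3$.

The proof of Lemma~\ref{lem:plan} bounds the load of $v$ by $d_vK$ plus the sum of the backlogs of the links leaving $v$. This sum is at most $3q_vC+d_v$. Finally, $C\le c+c\sigma/(c-\rho)$.
\end{proof}

\paragraph{Eventual delivery.} As described, our algorithms may keep a packet in a buffer indefinitely. This can also happen under the algorithms of~\cite{MP,MPR}. When $\rho<c$ it is easy to prevent. Add fictitious injections at total rate $\eta=\min\{\rho,(c-\rho)/2\}$, cycling through all routes, and compute the plan for the resulting $(\rho+\eta,\sigma+1)$-pattern. Lemma~\ref{lem:plan} remains valid, because its proof uses only an upper bound on the arrivals. Now $X_{e,j}(t)\to\infty$ whenever $e\in T_j$. So if each node forwards its $j$-packets in order of arrival, every packet is delivered. For $\rho\ge1/2$ and $\sigma\ge1$, the change of parameters affects~\eqref{eq:main} by a constant factor only.

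\section{Existential Optimality}\label{sec:lower}

Both lower bounds work in stages. Each stage forces a certain density of packets into the network. The later stages use other destinations and much shorter routes, and they end before many of the earlier packets can leave. The densities therefore add up.

Fix the number $k$ of stages and let $m$ be a large integer. The network consists of the destinations and of $m^{k+1}$ \emph{columns}, numbered from $1$, each with $w$ nodes. Column $x$ has \emph{level} $\ell$ if $m^\ell$ is the largest power of $m$ dividing $x$. For $1\le\ell\le k$, an \emph{$\ell$-block} is a set of $m^\ell$ consecutive columns whose last column has level $\ell$. The $\ell$-blocks are disjoint, and they cover a $1-1/m$ fraction of the columns. In the next lemma and in Sections~\ref{sec:dest} and~\ref{sec:burst}, the constants in $O(\cdot)$ may depend on all parameters except $m$, but not on the execution.

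\begin{lemma}\label{lem:stack}
Consider an execution with consecutive stages $k,k-1,\ldots,1$, where stage $\ell$ lasts $O(m^\ell)$ rounds. Suppose that at the end of each stage $\ell$, each $\ell$-block holds at least $\gamma m^\ell-O(1)$ packets that were injected in this stage and can leave the block only through a set of $O(1)$ links. Then at the end of stage $1$, some node holds at least $k\gamma/w-O(1/m)$ packets.
\end{lemma}
\begin{proof}
The stages after stage $\ell$ last $O(m^{\ell-1})$ rounds in total. At the end, each $\ell$-block therefore still holds $(\gamma-O(1/m))m^\ell$ packets of stage $\ell$. Summing over the blocks and the stages gives $(k\gamma-O(1/m))m^{k+1}$ packets on $wm^{k+1}$ nodes.
\end{proof}

\subsection{The cost of destinations}\label{sec:dest}

Our first bound does not depend on the capacity.

\begin{theorem}\label{thm:dest}
Let $d\ge1$ and $0<\rho\le c$, and suppose that $\sigma\ge1$ or that $\rho$ is an integer. There are an acyclic union of $d$ trees with out-degree at most $2$ and a $(\rho,\sigma)$-pattern on which every execution has a load of at least $\rho d$. If $\rho$ and $\sigma$ are integers, then on this network every deterministic online algorithm has a load of at least $\sigma+(d+1)\rho$ on some $(\rho,\sigma)$-pattern.
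\end{theorem}
\begin{proof}
Take $k=d$ and $w=1$, with destinations $z_1,\ldots,z_d$. Each $\ell$-block has one route, which visits the nodes of the block in increasing order and then goes directly to $z_\ell$. The routes to $z_\ell$ meet only at $z_\ell$, so they form a tree. Node $x$ has at most two outgoing links, one to $x+1$ and one to the destination given by its level.

Stage $\ell$ lasts $m^\ell-1$ rounds. In each round $t$ belonging to this stage, inject $\lfloor\rho t\rfloor-\lfloor\rho(t-1)\rfloor$ packets on the route of each $\ell$-block. These routes share no links. We thus obtain a $(\rho,1)$-pattern, which is a $(\rho,0)$-pattern if $\rho$ is an integer.

The route of an $\ell$-block has $m^\ell$ links, so no packet is delivered during its own stage. Lemma~\ref{lem:stack} applies with $\gamma=\rho$, and some node ends with at least $\rho d-O(1/m)$ packets. This number of packets is an integer, so for large $m$ it is at least $\rho d$. For the last claim, inject $\sigma+\rho$ more packets at that node in the next round.
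\end{proof}

For $d=1$, the last claim gives the value $\sigma+2\rho$ of~\cite{MP}. For $\sigma=0$, integer $\rho$ and out-degree $2$, Theorem~\ref{thm:dest} and Theorem~\ref{thm:token} (with the capacity reduced to $\rho$) place the optimum for deterministic online algorithms between $(d+1)\rho$ and $(d+2)\rho$.

\subsection{The cost of bursts}\label{sec:burst}

We now make each stage contribute a density of $\Omega(\sigma)$. Consider a chain of links in which each link is shared by two flows, and each flow continues over two consecutive links. If all links are kept busy and no packets are stored along the chain, then the rate of the first flow determines the rate of the last. The adversary, however, can spend a burst on every link of the chain, and so can move the two ends independently. To keep up, the algorithm must store packets along the chain.

\paragraph{The network.} Let $M\ge2$ be even. Column $x$ has the $w=2M$ nodes $u_{x,0},\ldots,u_{x,M}$ and $v_{x,1},\ldots,v_{x,M-1}$. For $0\le i<M$, let $g_{x,i}$ be the link $(u_{x,i},u_{x,i+1})$. The routes are arranged in \emph{rows} $0,\ldots,M$.
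\begin{compactitem}
\item Each column $x$ has two \emph{short} routes: $u_{x,0},u_{x,1},z$ in row $0$, and $u_{x,M-1},u_{x,M},z'$ in row $M$.
\item Each $\ell$-block has one \emph{long} route in each row $i$ with $1\le i<M$. It visits $u_{x,i-1},u_{x,i},u_{x,i+1},v_{x,i}$ for each column $x$ of the block in increasing order, and then goes directly to $z_{\ell,\,i\bmod3}$.
\end{compactitem}
The network is the union of these routes. It is acyclic and has at most $3k+2$ destinations. Routes with the same destination meet only there, so they form a tree. A node $u_{x,i}$ has at most two outgoing links: at most one along the column, and otherwise links to $v_{x,i-1}$ (if $i\ge2$), to $z$ (if $i=1$), or to $z'$ (if $i=M$, where the column ends). A node $v_{x,i}$ has at most one link to the next column and at most one to a destination. So all out-degrees are at most $2$. Link $g_{x,i}$ is used by rows $i$ and $i+1$ only, and every other link is used by a single row.

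\paragraph{The injection pattern.} Assume that $\sigma\ge\max\{4,\rho\}$. Divide time into \emph{phases} of $H=\lfloor M\sigma/(2\rho)\rfloor\ge1$ rounds, so that
\begin{equation}\label{eq:H}
M\sigma/4\le\rho H\le M\sigma/2.
\end{equation}
Let $\alpha_i=1-i/M$ for even $i$ and $\alpha_i=i/M$ for odd $i$. Then $\alpha_0=1$, $\alpha_M=0$ and $\alpha_i+\alpha_{i+1}=1+(-1)^i/M$. Row $i$ has rate $\rho\alpha_i$ in odd phases and rate $\rho(1-\alpha_i)$ in even phases. Let $R_i(t)$ be the sum of its rates over rounds $1,\ldots,t$, and let $p_i(t)=\lfloor R_i(t)\rfloor-\lfloor R_i(t-1)\rfloor$.

Stage $\ell$ lasts $m^\ell$ phases. During this stage the active routes are the long routes of the $\ell$-blocks and the short routes of their columns. In round $t$, we inject $p_i(t)$ packets on each active route of row $i$.

The function $R_i(t)+R_{i+1}(t)-\rho t$ stays between $0$ and $(-1)^i\rho H/M$. Hence, for every interval $J$ of rounds,
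\begin{equation}\label{eq:pair}
\Bigl|\sum_{t\in J}\bigl(p_i(t)+p_{i+1}(t)\bigr)-\rho|J|\Bigr|\le\frac{\rho H}{M}+2\le\sigma.
\end{equation}
The active routes of one row share no links, so~\eqref{eq:pair} shows that this is a $(\rho,\sigma)$-pattern.

\begin{lemma}\label{lem:chain}
Suppose that $M(c-\rho)\le\rho/8$, and consider an execution in which all loads are at most $B=M\sigma/32$. At the end of stage $\ell$, each $\ell$-block holds at least $(M\sigma/32)\,m^\ell-O(1)$ packets injected on its long routes.
\end{lemma}
\begin{proof}
Fix the stage and the block. Throughout the proof we count only packets injected into this block during this stage, and call them long or short according to their routes. Let $L=m^\ell$, $\delta=c-\rho$ and $\tau=LH$. The block has $L$ columns and the stage has $L$ phases. Let $t_0<\cdots<t_L$ be the times that delimit these phases. Let $h_x(t)$ be the number of long packets in column $x$ at time $t$. Put $S(t)=\sum_xh_x(t)$ and $S=S(t_L)$, and note that $S(t_0)=0$.

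\emph{Step 1: the block cannot shed many packets.} We claim that
\begin{equation}\label{eq:shed}
S(t)\le S+M\delta\tau/2+O(1)\qquad\text{for }t_0\le t\le t_L.
\end{equation}
Let $x$ be the last column of the block. Each of the rows $0,\ldots,M-1$ uses exactly one of the $M/2$ links $g_{x,0},g_{x,2},\ldots,g_{x,M-2}$. Let $P(t)$ be the number of packets present at time $t$ that have yet to cross one of these links. A packet counted by exactly one of $P(t)$ and $S(t)$ is in column $x$, so $|P(t)-S(t)|\le2MB$. By~\eqref{eq:pair} and the capacity constraint, $P(t_L)\ge P(t)-(M/2)(\delta(t_L-t)+\sigma)$. This proves~\eqref{eq:shed}.

\emph{Step 2: little capacity is wasted unless $S$ is large.} Fix any column $x$ of the block. Let $\omega_{i,r}\ge0$ be $cH$ minus the number of packets that cross $g_{x,i}$ in the $r$-th phase of the stage. By~\eqref{eq:pair}, at least $\rho\tau-\sigma$ packets have $g_{x,i}$ on their route. At time $t_L$, each of the $S$ remaining long packets has at most two of the links $g_{x,i}$ still to cross. At most $2B$ short packets have one still to cross. Therefore
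\begin{equation}\label{eq:waste}
\sum_{r=1}^L\sum_{i=0}^{M-1}\omega_{i,r}\le M\delta\tau+2S+O(1).
\end{equation}

\emph{Step 3: the two ends of the column.} Fix also a phase $r$. Let $y_i$ be the number of packets of row $i$ that cross $g_{x,i-1}$ in this phase, and let $y_i'$ be the number that cross $g_{x,i}$. Then $y_i'+y_{i+1}=cH-\omega_{i,r}$ for $0\le i<M$. Take the alternating sum of these equations. Since $M$ is even, the terms $cH$ cancel, and
\[
y_0'-y_M=\sum_{i=1}^{M-1}(-1)^i(y_i-y_i')-\sum_{i=0}^{M-1}(-1)^i\omega_{i,r}.
\]
Here $y_i-y_i'$ is the change during the phase in the number of packets of row $i$ at $u_{x,i}$. Consequently,
\begin{equation}\label{eq:ends}
|y_0'-y_M|\le h_x(t_{r-1})+h_x(t_r)+\sum_i\omega_{i,r}.
\end{equation}
One of the two short routes of column $x$ has rate $0$ in this phase and receives no packets. Let $\beta_r$ be the number injected on the other. Each of $y_0'$ and $y_M$ counts departures from the source of a short route, so it differs by at most $B$ from the number injected on that route in the phase. Thus $|y_0'-y_M|\ge\beta_r-2B$.

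\emph{Step 4: summation.} Since $R_0(t)+R_M(t)=\rho t$, we have $\sum_r\beta_r\ge\rho\tau-2$. By~\eqref{eq:H}, $2BL\le\rho\tau/4$. Summing~\eqref{eq:ends} over the phases and using~\eqref{eq:waste} and $h_x(t_0)=0$, we get
\[
\tfrac34\rho\tau\le2\sum_{r=1}^Lh_x(t_r)+M\delta\tau+2S+O(1).
\]
Average this over the $L$ columns and apply~\eqref{eq:shed}:
\[
\tfrac34\rho\tau\le\frac2L\sum_{r=1}^LS(t_r)+M\delta\tau+2S+O(1)\le4S+2M\delta\tau+O(1).
\]
As $2M\delta\le\rho/4$, it follows that $S\ge\rho\tau/8-O(1)$. By~\eqref{eq:H}, $\rho\tau/8\ge(M\sigma/32)L$.
\end{proof}

\begin{theorem}\label{thm:burst}
Let $0<\rho\le c$, $\sigma\ge\max\{4,\rho\}$ and $k\ge1$, and let $M\ge2$ be an even integer with $M(c-\rho)\le\rho/8$. There are an acyclic union of $3k+2$ trees with out-degree at most $2$ and a $(\rho,\sigma)$-pattern on which every execution has a load of at least $\sigma\min\{k,M\}/65$.
\end{theorem}
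\begin{proof}
Use the network and pattern above. If some load exceeds $M\sigma/32$, there is nothing to prove. Otherwise Lemma~\ref{lem:chain} applies. The long routes of a block leave it through $M-1$ links, so Lemma~\ref{lem:stack} applies with $\gamma=M\sigma/32$ and $w=2M$. It gives a load of at least $k\sigma/64-O(1/m)$, which is at least $k\sigma/65$ for large $m$.
\end{proof}

\subsection{The optimal buffer size}

We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Let $c,d\ge1$ be integers, let $1/2\le\rho\le c$ and $\sigma\ge1$, and let $\lambda=\min\{d,c/(c-\rho)\}$, with $\lambda=d$ if $\rho=c$. The following hold with absolute constants.
\begin{compactenum}[(i)]
\item On every union of $d$ trees with link capacity $c$, a deterministic centralized online algorithm keeps the load of each node $v$ at $O(q_v(\rho d+\sigma\lambda))$ under every $(\rho,\sigma)$-pattern. If $\lambda=d$, the factor $q_v$ can be omitted.
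\item There are an acyclic union of $d$ trees with link capacity $c$ and out-degree at most $2$, and a $(\rho,\sigma)$-pattern, on which every execution has a load of $\Omega(\rho d+\sigma\lambda)$.
\end{compactenum}
\end{theorem}
\begin{proof}
(i) If $\lambda=d$, use Corollary~\ref{cor:token} and $\lceil\rho\rceil\le2\rho$. Otherwise $\rho<c$ and $\lambda=c/(c-\rho)$. Run Forward-By-Frame with the capacity reduced to $c'=\min\{c,\lceil2\rho\rceil\}$. Then $\rho<c'\le4\rho$ and $c'/(c'-\rho)\le\max\{2,\lambda\}\le2\lambda$. Theorem~\ref{thm:frame} bounds the load by $3q_v(4\rho+2\sigma\lambda)+d_v(4\rho+2q_v+4)$, which is $O(q_v(\rho d+\sigma\lambda))$.

(ii) Theorem~\ref{thm:dest} forces a load of $\rho d$. It suffices to find also an instance that forces $\Omega(\sigma\lambda)$, and to take the worse of the two. If $\sigma<\max\{4,\rho\}$, then $\sigma\lambda\le8\rho d$ and the same instance works. If $\lambda<32$, inject $\lfloor\sigma\rfloor\ge\sigma\lambda/64$ packets at once on a single link. In the remaining case, $\sigma\ge\max\{4,\rho\}$ and $\lambda\ge32$, so $d\ge32$ and $\rho\ge c/2$. Take $k=\lfloor(d-2)/3\rfloor\ge\lambda/4$ and $M=2\lfloor\lambda/32\rfloor$. Then $\lambda/32\le M\le\lambda/16$, so $M(c-\rho)\le c/16\le\rho/8$. Theorem~\ref{thm:burst} gives a load of $\Omega(\sigma\lambda)$.
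\end{proof}

\section{Conclusion}

Under central control, buffers whose size is independent of the size of the network suffice whenever the routes to each destination form a tree. For bounded out-degree, $\rho\ge1/2$ and $\sigma\ge1$, we have found their optimal worst-case size up to a constant factor. Each destination costs $\Theta(\rho)$ space regardless of the bandwidth, and the burstiness is paid for $\Theta(\min\{d,c/(c-\rho)\})$ times.

Several questions remain. When $\rho$ tends to $0$, our upper bounds contain a term $d$ where the lower bound has $\rho d$. For $\lambda<d$, we have not determined the exact dependence on the out-degree. Our lower-bound networks are large and their destinations have high in-degree, so better bounds may hold under further restrictions on the topology. Finally, our algorithms inform the links of a route about each injection on it. It would be interesting to know what local algorithms can achieve on unions of trees.

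\end{document}
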